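# When Is the Cut-Set Bound Achievable? A Hypergraph Contraction Criterion for Broadcast Channels Without Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deterministic broadcast channel (BC) loses nothing from having separate receivers: its capacity region is the cut-set region. We ask which noisy channels share this property. We consider finite-alphabet memoryless BCs with private messages, any number of receivers, and no common noise. The last condition holds whenever the receivers' noises are independent or all transition probabilities are positive. For every vector of positive weights, we prove that the weighted sum capacity equals the nested cut-set bound if and only if a weighted hypergraph, defined by one channel use, has a fractional contraction onto the channel inputs. When the contraction exists, Marton's single-letter scheme attains the bound. Otherwise, every code operating near the bound succeeds with exponentially small probability. Hence, for independent noises, the cut-set region is the capacity region exactly when it equals Marton's region. The converse turns a code into a strategy for a repeated multiplayer game and applies the recent exponential parallel repetition theorem. We also show that deciding the criterion is NP-hard.

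**Index Terms**—Broadcast channel, cut-set bound, hypergraph contraction, Marton's inner bound, parallel repetition, receiver cooperation.

## I. Introduction

The simplest converse for Cover's broadcast channel (BC) [1] lets groups of receivers pool their observations. It gives the cut-set bound, and the gap between this bound and capacity measures the cost of decoding separately.

For a deterministic BC (det-BC) there is no gap, as Marton [2] and Pinsker [3] showed. Qiu, Chen, and Poor [4] recently gave a combinatorial account of the two-receiver case. They view the inputs as edges of a bipartite graph and a code as a contraction of a power of that graph, and they express the capacity region through its degree sequences. They suggest that weighted graphs might carry this approach over to stochastic channels.

For noisy channels, Sato [5] sharpened the cooperative bound by choosing the worst coupling of the noises. Yao and Jafar [6] proved that Sato's region is the capacity region under non-signaling assistance. Without assistance, the outer bounds of Nair and El Gamal [7] and of Gohari and Nair [8] can certify a gap for particular channels. To our knowledge, no necessary and sufficient single-letter condition for a gap was available.

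Evaluating Marton's inner bound [9] does not obviously settle the question. Huang, Liu, and Liu [10] showed that this bound can be improved by coding over two channel uses. With three receivers, coset codes can outperform unstructured random codes [11]. Salek and Smith [12] characterized the two-receiver capacity region, but with auxiliary alphabets of unbounded size. A multi-letter or algebraic scheme might therefore reach the cut-set bound where Marton's scheme does not. We prove that this cannot happen for positive weights in the absence of common noise.

The closest earlier result in spirit is Ahlswede's solution of the multiple-description problem without excess rate [13]. The other relevant line of work is parallel repetition. Raz [14] proved that the value of a repeated two-player game decays exponentially unless one round can be won with certainty. This was extended to multiplayer games with connected questions in [15], and recently to all multiplayer games; see [16]. We use that theorem as a black box.

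The contributions are the following.

- **Contraction criterion:** For any number of receivers without common noise and any positive weights, the nested cut-set bound is achievable if and only if one channel use admits a fractional contraction (Theorem 1). No auxiliary alphabet need be larger than the corresponding output alphabet.
- **Exponential converse:** Under the same assumptions, if no contraction exists, the probability of correct decoding decays exponentially at all rates close enough to the bound (Theorem 1).
- **Scope of the Marton–Pinsker formula:** For independent noises, the cut-set region is the capacity region if and only if it is Marton's region (Corollary 1).
- **Hardness:** Multiplayer games embed into BCs with independent noises (Theorem 3). The criterion is thus NP-hard to decide, and any proof of it also proves parallel repetition for uniformly distributed questions.

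Section II states the model and the main result. Section III develops the hypergraph tools and the associated game. Section IV proves Theorem 1. Section V treats game channels and shows that the assumption on the noise cannot be dropped. Section VI concludes.

## II. Preliminaries and Main Results

### A. Weighted Hypergraph Model for BCs

Let $\mathcal B=(\mathcal X,p(y|x),\mathcal Y_1\times\dots\times\mathcal Y_K)$ be a memoryless BC with finite alphabets and $K\ge2$ receivers. Receiver $k$ wants an independent uniform message of rate $R_k$ nats. The capacity region under vanishing average error is $\mathcal C(\mathcal B)$.

We write $p_x=p(\cdot|x)$, $Y_{\le j}=(Y_1,\dots,Y_j)$, and $Y_{-k}=(Y_l)_{l\ne k}$. For a law $\nu$ of $Y=(Y_1,\dots,Y_K)$, its marginal on $Y_{\le j}$ is $\nu^{[j]}$.

**Definition 1 (No Common Noise).** For an input $x$ and a receiver $k$, form the bipartite graph whose edges are the pairs $(y_k,y_{-k})$ with $p(y|x)>0$, omitting isolated vertices. The channel has *no common noise* if all these graphs are connected.

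Equivalently, given the input, no nonconstant function of one output can be computed from the other outputs. This holds for *independent noises*, meaning $p(y|x)=\prod_kp_k(y_k|x)$, and hence for det-BCs. It also holds whenever $p(y|x)>0$ for all $x,y$.

Fix positive weights and number the receivers so that $w_1\ge\dots\ge w_K>0$. Put $w_{K+1}=0$ and $\lambda_j=w_j-w_{j+1}$. Since $\sum_kw_kR_k=\sum_j\lambda_j\sum_{k\le j}R_k$, the cuts around the first $j$ receivers give the *nested cut-set bound*

$$
R^*(w):=\max_{R\in\mathcal C(\mathcal B)}\sum_kw_kR_k\;\le\;\Gamma(w):=\max_{P_X}\sum_j\lambda_jI(X;Y_{\le j}).\tag{1}
$$

For $w=\mathbf 1=(1,\dots,1)$, this compares the sum capacity with the capacity under full receiver cooperation.

Let $Q$ be the output law of a maximizer in (1), and define

$$
F(\nu)=\sum_j\lambda_jD\big(\nu^{[j]}\,\|\,Q^{[j]}\big),\qquad \mathcal X_w=\{x:F(p_x)=\Gamma(w)\}.
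$$

**Lemma 1.** Every input satisfies $F(p_x)\le\Gamma(w)$, and in particular $\operatorname{supp}p_x\subseteq\operatorname{supp}Q$. Every maximizer in (1) has output law $Q$ and is supported on $\mathcal X_w$.

*Proof:* Mix the chosen maximizer with mass $t$ at $x$, and let $Q_t=(1-t)Q+tp_x$. The objective becomes at least $(1-t)\Gamma+t\sum_j\lambda_jD(p_x^{[j]}\|Q_t^{[j]})$. The last sum is therefore at most $\Gamma$, and $t\to0$ gives $F(p_x)\le\Gamma$. An input law with output law $Q'$ has objective $\mathbb EF(p_X)-F(Q')$. The remaining claims follow because $\lambda_K>0$. ∎

Let $G_w(\mathcal B)$ be the $K$-partite hypergraph with parts $\mathcal Y_k$, edge set $\mathcal E=\operatorname{supp}Q$, and edge weights $Q$. We delete output symbols that never occur, so each marginal $Q_k$ is positive. Each input is a weighted subhypergraph $p_x$. For a det-BC it is a single edge, as in [4].

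**Definition 2 (Fractional Contraction).** A *fractional contraction* of $G_w(\mathcal B)$ consists of finite sets $\mathcal U_k$, stochastic kernels $\tau_k(u_k|y_k)$, and a map $x:\prod_k\mathcal U_k\to\mathcal X_w$ with the following property. Draw $Y\sim Q$, and draw $U_k\sim\tau_k(\cdot|Y_k)$ independently given $Y$. Then, for every $u$ of positive probability and every $j$ with $\lambda_j>0$,

$$
P_{Y_{\le j}|U_{\le j}=u_{\le j}}=p_{x(u)}^{[j]}.\tag{2}
$$

Thus each vertex is divided among super-vertices of its own part. The edges joining any $K$ super-vertices must either be absent or reproduce one input, up to scale. For the sum rate, only $j=K$ appears in (2).

### B. The Contraction Criterion

Let $\mathcal M(\mathcal B)$ be the closed convex hull of the nonnegative rate tuples satisfying

$$
R_k\le I(U_k;Y_k)-I(U_k;U_{<k}),\qquad k=1,\dots,K,\tag{3}
$$

for some ordering of the receivers and some Markov chain $(U_1,\dots,U_K)\to X\to Y$. This is Marton's region with successive encoding and no common layer. It is achievable [9], [17, Ch. 8].

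**Theorem 1.** Let $\mathcal B$ have no common noise, and let $w_1\ge\dots\ge w_K>0$. The following are equivalent.

1. $R^*(w)=\Gamma(w)$.
2. $G_w(\mathcal B)$ has a fractional contraction.
3. Some point of $\mathcal M(\mathcal B)$ has weighted sum rate $\Gamma(w)$.

If these conditions hold, one may take $|\mathcal U_k|\le|\mathcal Y_k|$. If they fail, there is $\eta>0$ such that every code of blocklength $n$ with $\sum_kw_kR_k\ge\Gamma(w)-\eta$ is decoded correctly by all receivers with probability at most $e^{-\eta n}$.

The proof is in Section IV.

### C. Reduction to Known Special Cases

**Example 1 (Det-BCs).** By Lemma 1, every input of a det-BC belongs to $\mathcal X_w$. The choice $U_k=Y_k$ is then a contraction for every $w$, which recovers [2], [3]. For two receivers and $w=(1,t)$ with $0<t\le1$,

$$
\Gamma(w)=\max\big[H(Y_1)+tH(Y_2|Y_1)\big]=\ln\sum_{y_1}d_{y_1}^{\,t},
$$

where $d_{y_1}$ is the degree of $y_1$. This is the degree formula of [4].

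**Example 2 (Parallel Links).** Suppose $\mathcal B$ consists of $K$ separate noisy links. Take $\tau_k$ to be the backward channel of link $k$ under a capacity-achieving input. This is a contraction, and in general it divides vertices fractionally.

### D. Consequences of the Criterion

The cut-set region is

$$
\mathcal O(\mathcal B)=\bigcup_{P_X}\Big\{R\ge0:\ \sum_{k\in\mathcal A}R_k\le I(X;Y_{\mathcal A})\ \text{ for all }\mathcal A\subseteq[K]\Big\}.
$$

It is the Marton–Pinsker formula with entropies replaced by mutual informations.

**Corollary 1 (Independent Noises).** For a BC with independent noises, $\mathcal C(\mathcal B)=\mathcal O(\mathcal B)$ if and only if $\mathcal M(\mathcal B)=\mathcal O(\mathcal B)$. Both are equivalent to the existence of a fractional contraction for every positive weight vector.

*Proof:* The set function $I(X;Y_{\mathcal A})=H(Y_{\mathcal A})-\sum_{k\in\mathcal A}H(Y_k|X)$ is monotone and submodular. By the greedy rule for polymatroids [18], the maximum of $\sum_kw_kR_k$ over $\mathcal O(\mathcal B)$ is $\Gamma(w)$. All three regions are compact, convex, and down-closed in the nonnegative orthant. They are therefore determined by their weighted sum rates for positive weights, and Theorem 1 applies. ∎

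**Corollary 2 (Positive Independent Noises).** Suppose $p(y|x)=\prod_kp_k(y_k|x)>0$ for all $x,y$, and let $w$ be positive. Then $R^*(w)=\Gamma(w)$ if and only if the channel contains optimal parallel links in the following sense. The law $Q$ equals $\prod_kQ_k$, and there are finite sets $\mathcal V_k$ of laws on $\mathcal Y_k$, with $Q_k\in\operatorname{conv}\mathcal V_k$, such that every product $\prod_k\alpha_k$ with $\alpha_k\in\mathcal V_k$ equals $p_x$ for some $x\in\mathcal X_w$.

*Proof:* In a contraction, $Q(y)\prod_k\tau_k(u_k|y_k)$ is proportional to a positive product law whenever $u$ has positive probability. Hence $Q$ is a product, and the $U_k$ are independent. Let $\mathcal V_k$ consist of the laws of $Y_k$ given $U_k$. Conversely, writing $Q_k$ as a mixture of members of $\mathcal V_k$ defines $\tau_k$ by Bayes' rule, and (2) holds. ∎

**Remark 1.** Capacity depends only on the marginal channels. Theorem 1 may therefore be applied to any coupling of them that has no common noise, including Sato's worst-case coupling when it has this property.

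## III. Graph-Theoretic Framework

This section associates a game with $G_w(\mathcal B)$. Here and in Section IV we scale the weights so that $w_1=\sum_j\lambda_j=1$, and we put $q=\min_{y\in\mathcal E}Q(y)$.

We write $D(Z|G\,\|\,\rho)=\mathbb E\,D(P_{Z|G}\|\rho)$, where $\rho$ may depend on $G$. The appropriate marginal of a reference law is understood. Besides the chain rule, we repeatedly use

$$
D(Z|G,V\,\|\,\rho)=D(Z|G\,\|\,\rho)+I(V;Z|G).\tag{4}
$$

In particular, further conditioning cannot decrease such a divergence. For a product reference law, the divergence of a block is at least the sum of the divergences of its coordinates.

### A. Components of the Hypergraph

For each $k$, regard $\mathcal E$ as a bipartite graph between $y_k$ and $y_{-k}$. Let $C_k(y)$ be the connected component containing the edge $y$. This is the Gács–Körner common part [19]: it is a function of $y_k$, and also a function of $y_{-k}$.

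If there is no common noise, $C_k$ is constant on the support of each $p_x$. This is the only way in which Definition 1 will be used.

The next lemma is a form of the hypercontractivity of Ahlswede and Gács [20]. We include a proof.

**Lemma 2.** There is $\kappa\in(0,1)$ with the following property. Fix $k$ and components $c_1,\dots,c_r$, and let $\Pi=\prod_{i=1}^rQ(\cdot|C_k=c_i)$. Every law $\nu\ll\Pi$ satisfies

$$
D(\nu_k\|\Pi_k)+D(\nu_{-k}\|\Pi_{-k})\le(2-\kappa)D(\nu\|\Pi),
$$

where the subscripts denote the marginals of the $Y_k$-sequence and the $Y_{-k}$-sequence.

*Proof:* First let $r=1$ and $g=\sqrt{\nu/\Pi}$, and take expectations under $\Pi$. If $h\ge0$ and $\mathbb Eh^2=1$, Jensen's inequality gives

$$
\mathbb E\,h^2\ln h^2\ge-2\ln\mathbb Eh\ge\operatorname{Var}h.
$$

Applying this conditionally, after normalization, gives

$$
2D(\nu\|\Pi)-D(\nu_k\|\Pi_k)-D(\nu_{-k}\|\Pi_{-k})\ge\mathbb E\operatorname{Var}(g|Y_k)+\mathbb E\operatorname{Var}(g|Y_{-k}).
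$$

By connectivity, the quadratic form on the right vanishes only on constants. It is therefore at least a positive multiple of $\operatorname{Var}g$. Also $D(\nu\|\Pi)\le\operatorname{Var}(g^2)\le(4/q)\operatorname{Var}g$. There are finitely many components, so one $\kappa$ serves for all.

For general $r$, expand the three divergences by the chain rule. In the two marginal expansions, conditioning on the complete past can only increase the terms. Now apply the case $r=1$ term by term. ∎

### B. The Loss of an Approximate Contraction

Let $\alpha=(\alpha_1,\dots,\alpha_K)$, where $\alpha_k$ is a law on $\mathcal Y_k$. Define

$$
m_j^\alpha(y)=Q(y)\prod_{k\le j}\frac{\alpha_k(y_k)}{Q_k(y_k)},\qquad \sigma_j^\alpha=\frac{m_j^\alpha}{|m_j^\alpha|},
$$

where $|m|$ is total mass. When $|m_K^\alpha|>0$, all the $\sigma_j^\alpha$ are defined, and we put

$$
\ell(\alpha)=\min_{x\in\mathcal X_w}\sum_j\lambda_j\big\|(\sigma_j^\alpha)^{[j]}-p_x^{[j]}\big\|_1\in[0,2].
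$$

Otherwise put $\ell(\alpha)=0$. The function $|m_K^\alpha|\,\ell(\alpha)$ is continuous.

A *splitting* of a law $\beta$ on $\mathcal Y_k$ is a probability measure on the simplex of laws on $\mathcal Y_k$ whose mean is $\beta$. The *loss* of a tuple of splittings is

$$
L(\mu_1,\dots,\mu_K)=\int|m_K^\alpha|\,\ell(\alpha)\,d\mu_1(\alpha_1)\cdots d\mu_K(\alpha_K).
$$

**Lemma 3.** The minimum $L_0$ of $L$ over splittings of $Q_1,\dots,Q_K$ is attained. If $L_0=0$, there is a fractional contraction with $|\mathcal U_k|\le|\mathcal Y_k|$.

*Proof:* The sets of splittings are weakly compact, and $L$ is continuous. If $L(\mu)=0$, the integrand vanishes on the product of the supports of the $\mu_k$. By Carathéodory's theorem, $Q_k=\sum_u\nu_k(u)\alpha_{k,u}$ for at most $|\mathcal Y_k|$ points $\alpha_{k,u}\in\operatorname{supp}\mu_k$ and positive weights $\nu_k(u)$. Set

$$
\tau_k(u|y_k)=\nu_k(u)\alpha_{k,u}(y_k)/Q_k(y_k).
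$$

For $\alpha=(\alpha_{k,u_k})_k$, the tuple $u$ has probability $|m_K^\alpha|\prod_k\nu_k(u_k)$. When this is positive, the law of $Y$ given $U_{\le j}=u_{\le j}$ is $\sigma_j^\alpha$, and $\ell(\alpha)=0$. This is (2). ∎

### C. The Contraction Game

In a finite $K$-player game, a referee draws a tuple of questions and sends one to each player. The players answer without communicating, and a fixed predicate of the questions and answers decides whether they win. The value $\operatorname{val}(\mathcal G)$ is their largest winning probability. In $\mathcal G^n$, there are $n$ independent rounds, each player sees all of its own questions, and all rounds must be won.

**Theorem 2 (Parallel Repetition; [14] for $K=2$, [16] in general).** If a finite $K$-player game has $\operatorname{val}(\mathcal G)<1$, there is $\beta<1$ such that $\operatorname{val}(\mathcal G^n)\le\beta^n$ for all $n$.

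Let $Q_C$ be the law of $(C_1(Y),\dots,C_K(Y))$ under $Q$. Boldface letters denote sequences of length $n$. For example, $\mathbf C_k=(C_k(1),\dots,C_k(n))$, and $C_k(S)$ is its restriction to $S\subseteq[n]$.

**Lemma 4.** If $L_0>0$, there is $\theta_0>0$ with the following property. Let $\mathbf C$ be any random element of $(\operatorname{supp}Q_C)^n$. For each $k$ and $i$, let $\mu_{k,i}$ be a splitting of $Q_k(\cdot|C_k(i))$ that depends only on $\mathbf C_k$. Then

$$
D(\mathbf C\,\|\,Q_C^n)+\sum_{i=1}^n\mathbb E\,L(\mu_{1,i},\dots,\mu_{K,i})\ge\theta_0n.
$$

*Proof:* By compactness, we can round the splittings of each $Q_k(\cdot|c_k)$ to finitely many splittings of the same law, changing $L$ by at most $L_0/2$. Consider the game with questions $c\sim Q_C$ in which player $k$ answers with one of these finitely many splittings. The players win if $L<L_0$.

Let $(\mu_{k,c_k})$ be a deterministic strategy. Then $\mu_k=\sum_{c_k}Q(c_k)\mu_{k,c_k}$ is a splitting of $Q_k$, so

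$$
L_0\le L(\mu)=\sum_c\Big(\prod_kQ(c_k)\Big)L(\mu_{1,c_1},\dots,\mu_{K,c_K}).
$$

Tuples $c\notin\operatorname{supp}Q_C$ contribute zero, because $m_K^\alpha=0$ for them. Some possible question tuple therefore loses, and the game has value below one.

Round the $\mu_{k,i}$, and let $Z$ count the lost rounds. Under $Q_C^n$, any given $r$ rounds are all won with probability at most $\beta^r$. This follows from Theorem 2 after fixing the other questions. Expanding

$$
e^{-Z}=\prod_i\big(e^{-1}+(1-e^{-1})\mathbf 1\{\text{round }i\text{ is won}\}\big)
$$

gives $\mathbb E_{Q_C^n}e^{-Z}\le\big(e^{-1}+(1-e^{-1})\beta\big)^n=:e^{-\theta_1n}$, with $\theta_1>0$. The variational formula for divergence yields $D(\mathbf C\|Q_C^n)+\mathbb EZ\ge\theta_1n$. Each lost round had loss at least $L_0/2$ before rounding, so $\theta_0=\theta_1\min\{1,L_0/2\}$ works. ∎

## IV. Derivation of the Contraction Criterion

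Achievability is short. For the converse, we condition a nearly optimal code until further conditioning no longer changes its local statistics. Each receiver's message can then be summarized, at each coordinate, by a label from a fixed finite set. The conditional laws of these labels form a strategy that violates Lemma 4.

Removing correlations by conditioning on a few coordinates is a known device [13], [14], [21]. Lemma 10 is patterned on the Wyner–Ziv converse [22].

### A. Achievability

**Lemma 5.** A fractional contraction yields a point of $\mathcal M(\mathcal B)$ with weighted sum rate $\Gamma(w)$.

*Proof:* Put $X=x(U)$. By (2) with $j=K$, the variable $Y$ is the channel output for $X$, and $U\to X\to Y$. Take equality in (3). Since $U_{<k}\to Y_k\to U_k$,

$$
R_k=H(U_k|U_{<k})-H(U_k|Y_k)\ge0.
$$

Conditional independence gives $\sum_{k\le j}R_k=I(U_{\le j};Y_{\le j})$. By (2), $\sum_kw_kR_k=\mathbb EF(p_X)=\Gamma(w)$. ∎

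### B. From Codes to Systems

Fix an integer $N\ge2$.

**Definition 3 (System).** A *system* of length $n$ consists of finite random variables $W$, $A=(A_1,\dots,A_K)$, $\mathbf X\in\mathcal X^n$, $\mathbf Y\in\mathcal E^n$, and *labels* $\mathbf U_k\in[N]^n$, such that:

- $A_k$ is a function of $(W,\mathbf Y_k)$;
- $\mathbf U_k$ and the component sequence $\mathbf C_k$ of $\mathbf Y$ are functions of $(W,A_k)$;
- $\mathbf X$ is a function of $(W,A)$.

Let $J$ be independent and uniform on $[n]$. We abbreviate $\bar W=(J,W)$, $X=X(J)$, $Y=Y(J)$, $U_k=U_k(J)$, and $C_k=C_k(J)$. Let $\pi_j$ be the conditional law of $Y$ given $(\bar W,A_{\le j})$. The *defect* of the system is $\partial=\partial_1+\partial_2$, where

$$
\begin{aligned}
\partial_1&=\tfrac1nD(\mathbf Y|W\,\|\,Q^n)+\tfrac1nD(\mathbf Y|W,A\,\|\,p_{\mathbf X}),\\
\partial_2&=\Big[\Gamma-\sum_j\lambda_j\,\mathbb E\,D\big(\pi_j^{[j]}\|Q^{[j]}\big)\Big]_+,
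\end{aligned}
$$

and $p_{\mathbf X}=\prod_ip_{X(i)}$. For $\mathcal A\subseteq[K]$ and $k\in[K]$, we also record

$$
h_{\mathcal A}=H(Y|\bar W,A_{\mathcal A}),\qquad f_k=H(Y|U_k),\qquad g_k=H(U_k|\bar W,\mathbf C_k,Y_k).
$$

A *restriction* is formed as follows. Fix a receiver $k$. Independently of the system, draw a uniform pair of disjoint sets $T,T'\subseteq[n]$ of prescribed sizes, with $T$ nonempty. Keep $A$, keep only the coordinates in $T$, and replace $W$ by

$$
W^+=(W,T,T',Y(T^c),U_k(T')).
$$

The result is a system of length $|T|$.

**Lemma 6.** A restriction satisfies $\partial_1^+\le(n\partial_1+|T'|\ln N)/|T|$. It does not increase $\partial_2$ or any $h_{\mathcal A}$, $f_l$, or $g_l$.

*Proof:* By the chain rule, passing to $Y(T)$ given $Y(T^c)$ increases neither block divergence. By (4), revealing $U_k(T')$ adds at most $|T'|\ln N$ to the first and nothing to the second.

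A uniform element of $T$ is uniform on $[n]$ and independent of the original system. Hence $f_l$ is unchanged. In the other quantities, the same variables are conditioned on more information. ∎

**Lemma 7.** Suppose $\mathcal B$ has no common noise. Suppose also that for every $\eta>0$, some code of some blocklength $n$ has $\sum_kw_kR_k\ge\Gamma-\eta$ and success probability at least $e^{-\eta n}$. Then there are systems of arbitrarily small defect.

*Proof:* Let $\eta\to0$. By concatenating copies of each code, we may assume $n\to\infty$. Condition the joint law of the messages $M$ and the outputs on correct decoding. The new law has divergence at most $\eta n$ from the old one. Therefore

$$
D(\mathbf Y|M\,\|\,p_{\mathbf X})\le\eta n,\qquad H(M_{\le j})\ge n\sum_{k\le j}R_k-\eta n.\tag{5}
$$

Take $W$ and the labels constant, and put $A_k=(M_k,\mathbf C_k)$. This is a function of $\mathbf Y_k$, because decoding is correct. Since there is no common noise, $\mathbf C_k$ is also a function of $\mathbf X$. Thus $A$ and $M$ determine each other.

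Let $b_j=D(\mathbf Y_{\le j}|A_{\le j}\,\|\,Q^n)$. By (4) and (5),

$$
b_j\ge D(\mathbf Y_{\le j}\|Q^n)+n\sum_{k\le j}R_k-\eta n.
$$

Conditioning on all of $M$ gives

$$
b_j\le\eta n+n\,\mathbb E\ln\frac{p_X^{[j]}(Y_{\le j})}{Q^{[j]}(Y_{\le j})}=n\,\mathbb E\,D\big(p_X^{[j]}\|Q^{[j]}\big)+o(n).
$$

The last step uses Pinsker's inequality, since $D(Y|X\,\|\,p_X)\le\eta$ and the logarithm is bounded on the support. Combining these bounds with Lemma 1,

$$
n\Gamma-o(n)+\lambda_KD(\mathbf Y\|Q^n)\le\sum_j\lambda_jb_j\le n\Gamma+o(n).
$$

Hence $\partial_1\to0$ and $\sum_j\lambda_jb_j\ge n\Gamma-o(n)$.

Now expand $b_j$ by the chain rule in a uniformly random order. Let $b_{j,r}$ be the averaged term at which $r$ coordinates remain unrevealed. By (4) it is nonincreasing in $r$, and it is at most $\ln(1/q)$. Thus $b_j\le r\ln(1/q)+nb_{j,r}$.

Fix $\gamma\in(0,1)$, and restrict with $|T|=r=\lceil\gamma n\rceil$ and $T'=\emptyset$. The restricted system has $\mathbb ED(\pi_j^{[j]}\|Q^{[j]})\ge b_{j,r}$, so $\partial_2^+\le\gamma\ln(1/q)+o(1)$. Lemma 6 gives $\partial_1^+\to0$. Since $\gamma$ is arbitrary, the claim follows. ∎

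### C. Extremal Systems

Assume the hypotheses of Lemma 7, and fix $\epsilon>0$. Choose $N\ge2$ so that the simplex of laws on $\mathcal E$ can be partitioned into at most $N$ convex cells, on each of which entropy varies by at most $\epsilon$. Define

$$
\Phi=\sum_{\mathcal A\subseteq[K]}h_{\mathcal A}+\sum_k\Big(f_k+\frac{\epsilon}{\ln N}\,g_k\Big),\qquad \Phi^*=\lim_{\theta\downarrow0}\ \inf\{\Phi:\partial\le\theta\},
$$

where the infimum is over systems of all lengths.

Choose a sequence of systems with $\partial\to0$ and $\Phi\to\Phi^*$. Concatenating independent copies changes neither quantity, so we may assume $n\to\infty$. Until the last step of the proof, all limits are along this sequence, with $\epsilon$ and $N$ fixed.

**Lemma 8.** The sequence has the following properties.

(a) $f_k\le h_{\{k\}}+2\epsilon+o(1)$ for each $k$.

(b) For each $\zeta>0$ there is $\theta>0$ such that, eventually, no restriction of defect at most $\theta$ lowers any $h_{\mathcal A}$ or $g_k$ by more than $\zeta$.

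(c) Let $G=(W,A_{\mathcal A},\mathbf C_k)$, and let $S$ be an independent uniform $s$-subset of $[n]$. Then

$$
I(Y;\mathbf C_k|\bar W,A_{\mathcal A},C_k)=o(1),\tag{6}
$$

$$
H(Y(S)|S,G,Y(S^c))\ge sH(Y|J,G)-o(n).\tag{7}
$$

*Proof:* For (a), replace $U_k(i)$ by the cell containing the conditional law of $Y(i)$ given $(W,A_k)$. By convexity of the cells, the new $f_k$ is at most $h_{\{k\}}+\epsilon$. The new $g_k$ contributes at most $\epsilon$ to $\Phi$. The defect and all other terms are unchanged. Since the new $\Phi$ is at least $\Phi^*-o(1)$, (a) follows.

For (b), taking $\theta$ small makes the possible decrease of $\Phi$ eventually as small as we wish. By Lemma 6 no term of $\Phi$ increases, so each term decreases by no more than $\Phi$ does.

For (c), put $G'=(W,A_{\mathcal A})$ and expand $H(\mathbf Y|G')$ in a uniformly random order. The terms are the values of $h_{\mathcal A}$ for the restrictions with $T'=\emptyset$ and $|T|=1,\dots,n$. For fixed $\gamma>0$, those with $|T|\ge\gamma n$ have defect at most $\partial/\gamma\to0$. Applying (b), and then letting $\gamma\to0$, gives $H(\mathbf Y|G')\ge nh_{\mathcal A}-o(n)$.

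Subtracting $H(\mathbf C_k|G')\le nH(C_k|J,G')$ gives the first inequality in

$$
nH(Y|J,G',C_k)-o(n)\le H(\mathbf Y|G)\le nH(Y|J,G)\le nH(Y|J,G',C_k).
$$

This proves (6) and shows that $H(\mathbf Y|G)\ge nH(Y|J,G)-o(n)$. Subtracting $H(Y(S^c)|S,G)\le(n-s)H(Y|J,G)$ proves (7). ∎

### D. Decoupling and Factorization

The key step shows that, given $W$, $\mathbf C_k$, and the local symbol $Y_k$, the entire outputs of the other receivers say almost nothing about the label $U_k$.

**Lemma 9 (Decoupling).** There is $\delta>0$ such that, for $s=\lfloor\delta n\rfloor$ and an independent uniform $s$-subset $S$, eventually

$$
H(U_k(S)|S,W,\mathbf Y_{-k},Y_k(S))\ge s(g_k-4\epsilon)\qquad\text{for all }k.\tag{8}
$$

*Proof:* Choose $m$ with $(1-\kappa)^m\ln N\le\epsilon$. Take $\theta$ from Lemma 8(b) with $\zeta=\epsilon$, and choose $\delta<1/2$ with $2m\delta\ln N<\theta$. Partition $[n]$ uniformly at random into $S,S_1,\dots,S_m$, where the sizes of the $S_l$ are fixed and differ by at most one. Put

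$$
V=U_k(S),\qquad G_0=(S,S_1,\dots,S_m,W,\mathbf C_k,Y_k(S)).
$$

*Step 1: Hiding one block hides the labels.* Fix $l$, and let $i$ be uniform in $S$. Put $T=S_l\cup\{i\}$ and $T'=S\setminus\{i\}$. The pair $(T,T')$ is uniform, and given this pair, $i$ is uniform in $T$. The corresponding restriction has defect at most $2m(\partial+\delta\ln N)$, which is eventually below $\theta$. Its value of $g_k$ is therefore at least $g_k-\epsilon$.

Apply the chain rule to $V$, and condition each term further on all other labels in $S$ and on $Y(T')$. This gives

$$
H\big(V\,\big|\,G_0,(Y(S_{l'}))_{l'\ne l}\big)\ge s(g_k-\epsilon).\tag{9}
$$

Since $H(V|G_0)\le sg_k$, we also have

$$
I\big(V;(Y(S_{l'}))_{l'\ne l}\,\big|\,G_0\big)\le\epsilon s.\tag{10}
$$

*Step 2: Removing $Y_k$ one block at a time.* For $0\le l\le m$, define

$$
O_l=\big(Y_{-k}(S_1),\dots,Y_{-k}(S_l),Y(S_{l+1}),\dots,Y(S_m)\big),\qquad e_l=I(V;O_l|G_0).
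$$

Fix $l\ge1$. Let $O'$ be $O_l$ with block $S_l$ omitted, and put $e'=I(V;O'|G_0)$. By (10), $e'\le\epsilon s$.

Use the reference law $\Pi=\prod_{i\in S_l}Q(\cdot|C_k(i))$. Let $D_{\rm all}$, $D_k$, and $D_{-k}$ be the divergences of $Y(S_l)$, $Y_k(S_l)$, and $Y_{-k}(S_l)$ from $\Pi$, each conditioned on $(G_0,O',V)$. Lemma 2 gives

$$
D_{-k}\le(1-\kappa)D_{\rm all}+(D_{\rm all}-D_k).\tag{11}
$$

We bound the three terms.

- By (4), $D_{-k}\ge I(V;Y_{-k}(S_l)|G_0,O')=e_l-e'$.
- By (4), $D_{\rm all}=e_{l-1}-e'+D(Y(S_l)|G_0,O'\,\|\,\Pi)$. Enlarge the conditioning in the last term to the partition, $W$, $\mathbf C_k$, and $Y(S_l^c)$. It then becomes one term of a chain-rule expansion of $D(\mathbf Y|W\|Q^n)$, so it is at most $n\partial$.
- The difference $D_{\rm all}-D_k$ is the conditional divergence of $Y_{-k}(S_l)$ from $\prod_{i\in S_l}Q(\cdot|Y_k(i))$. Its conditioning, including $V$, is a function of the partition, $W$, $\mathbf Y_k$, and $Y(S_l^c)$. The same argument bounds it by $n\partial$.

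Thus (11) yields $e_l\le(1-\kappa)e_{l-1}+\kappa\epsilon s+2n\partial$. Since $e_0\le s\ln N$, we obtain $e_m\le2\epsilon s+2mn\partial$.

*Step 3: Revealing $Y_{-k}(S)$.* The argument in the third item above, applied to $S$, and (4) give $I(V;Y_{-k}(S)|G_0,O_m)\le n\partial$. By (9), $H(V|G_0)\ge s(g_k-\epsilon)$. The left side of (8) is therefore at least

$$
s(g_k-3\epsilon)-(2m+1)n\partial.
$$

Because $m$ and $\delta$ are fixed and $\partial\to0$, (8) follows. ∎

Define the random kernel

$$
\tau_k(u|y_k)=\Pr\{U_k=u\mid\bar W,\mathbf C_k,Y_k=y_k\},
$$

with a fixed arbitrary choice where the conditioning has probability zero. It depends only on $(\bar W,\mathbf C_k)$. Subadditivity in (8) gives $H(U_k|\bar W,\mathbf Y_{-k},Y_k)\ge g_k-4\epsilon$. Since $\mathbf Y_{-k}$ determines $\mathbf C_k$, this says

$$
D\big(U_k|\bar W,\mathbf Y_{-k},Y_k\,\|\,\tau_k(\cdot|Y_k)\big)\le4\epsilon.\tag{12}
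$$

**Lemma 10 (Sufficiency of the Labels).** With $G=(W,A_{<k},\mathbf C_k)$,

$$
I(A_k;Y|J,G,U_k)\le6\epsilon+o(1).
$$

*Proof:* Take $S$ as in Lemma 9, and put

$$
Z=Y(S),\qquad V=U_k(S),\qquad B=(S,W,\mathbf C_k,Y_{-k}(S^c)).
$$

Subadditivity gives $H(Z|B,V)\le sf_k$, and (7) gives $H(Z|B,A_k)\ge sh_{\{k\}}-o(n)$. Since $V$ is a function of $(B,A_k)$, Lemma 8(a) yields

$$
I(A_k;Z|B,V)\le2\epsilon s+o(n).
$$

The variable $A_{<k}$ is a function of $(B,Z)$, so conditioning on it cannot increase this mutual information. Hence

$$
H(Z|B,V,A_{<k})\le s\big(h_{[k]}+2\epsilon\big)+o(n).\tag{13}
$$

On the other hand, (7), (8), and subadditivity give

$$
\begin{aligned}
H(Z|B,V,A_{<k})&=H(Z|B,A_{<k})+H(V|B,Z)-H(V|B,A_{<k})\\
&\ge s\big[H(Y|J,G)+g_k-4\epsilon-H(U_k|J,G)\big]-o(n)\\
&\ge s\big[H(Y|J,G,U_k)-4\epsilon\big]-o(n).
\end{aligned}
$$

The last line uses $g_k\ge H(U_k|J,G,Y)$. Compare this with (13), divide by $s$, and note that $h_{[k]}=H(Y|J,G,U_k,A_k)$. ∎

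Let $\alpha_k$ be the posterior obtained from the prior $Q_k(\cdot|C_k)$ by observing $U_k$ through $\tau_k$. That is,

$$
\alpha_k(y_k)\propto Q_k(y_k|C_k)\,\tau_k(U_k|y_k).\tag{14}
$$

Almost surely $m_K^\alpha(Y)>0$, so the laws $\sigma_j=\sigma_j^\alpha$ are defined. Each $\sigma_j$ is a function of $(\bar W,A_{\le j})$, and $\sigma_0=Q$.

**Lemma 11 (Factorization).** For every $j$, $\ \mathbb E\,D(\pi_j\|\sigma_j)\le10K\epsilon+o(1)$.

*Proof:* Write $\rho_j$ for the left side. Then $\rho_0\le\partial$. Fix $k$, put $G=(W,A_{<k},\mathbf C_k)$, and let $\sigma'=\sigma_{k-1}(\cdot|C_k)$. The chain rule, (4), and (6) give

$$
D(Y|J,G\,\|\,\sigma')\le\rho_{k-1}+o(1).
$$

The tuple $(J,G,Y)$ is a function of $(\bar W,\mathbf Y_{-k},Y_k)$. By (12), therefore,

$$
D(Y,U_k|J,G\,\|\,\sigma'\tau_k)\le\rho_{k-1}+4\epsilon+o(1).
$$

Under $\sigma'\tau_k$, the law of $Y$ given $U_k$ is $\sigma_k$. The same bound thus holds for $D(Y|J,G,U_k\,\|\,\sigma_k)$. Adding $A_k$ to the conditioning and using (4) and Lemma 10 gives $\rho_k\le\rho_{k-1}+10\epsilon+o(1)$. ∎

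### E. The Converse

**Lemma 12.** Under the hypotheses of Lemma 7, $L_0=0$.

*Proof:* Suppose $L_0>0$, and take $\theta_0$ from Lemma 4. This constant does not depend on $\epsilon$ or $N$.

*Step 1: The posteriors are close to inputs in $\mathcal X_w$.* We have $\mathbb ED(\pi_K\|p_X)\le\partial$. Since $F$ is uniformly continuous on laws supported on $\mathcal E$, it follows that $\mathbb EF(\pi_K)=\mathbb EF(p_X)+o(1)$. By (4) and the definition of $\partial_2$,

$$
\mathbb EF(\pi_K)\ge\Gamma-\partial+\sum_j\lambda_j\,\mathbb E\,D\big(\pi_K^{[j]}\|\pi_j^{[j]}\big).
$$

By Lemma 1 and the finiteness of $\mathcal X$, both the last sum and $\Pr\{X\notin\mathcal X_w\}$ tend to zero.

Apply Pinsker's inequality to the successive pairs in the list $\sigma_j^{[j]},\pi_j^{[j]},\pi_K^{[j]},p_X^{[j]}$. With Lemma 11 and the triangle inequality, this gives

$$
\mathbb E\,\ell(\alpha)\le\sqrt{20K\epsilon}+o(1).
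$$

*Step 2: The labels are nearly independent given $Y$.* Define a second law $\tilde P$ of $(\bar W,\mathbf C,Y,U)$. Keep the law of $(\bar W,\mathbf C)$, draw $Y\sim Q(\cdot|C_1,\dots,C_K)$, and draw the $U_k\sim\tau_k(\cdot|Y_k)$ independently.

The chain rule gives $D\big(Y|\bar W,\mathbf C\,\|\,Q(\cdot|C_1,\dots,C_K)\big)\le\partial$. Also, $(\bar W,\mathbf C,Y,U_{<k})$ is a function of $(\bar W,\mathbf Y_{-k},Y_k)$, so (12) applies to each label. The true law therefore has divergence at most $\partial+4K\epsilon$ from $\tilde P$. Since $0\le\ell\le2$, Pinsker's inequality gives

$$
\tilde{\mathbb E}\,\ell(\alpha)\le\sqrt{20K\epsilon}+2\sqrt{2K\epsilon}+o(1)\le8\sqrt{K\epsilon}+o(1).
$$

*Step 3: A strategy for the game.* Put $\nu_k(u)=\sum_{y_k}Q_k(y_k|C_k)\tau_k(u|y_k)$. Let $\mu_k$ be the law of the posterior (14) when the label is drawn from $\nu_k$. It is a splitting of $Q_k(\cdot|C_k)$, and it depends only on $(J,W,\mathbf C_k)$.

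Given $(\bar W,\mathbf C)$ with $(C_1,\dots,C_K)=c$, the $\tilde P$-probability of a label tuple $u$ is

$$
\frac{\prod_kQ(c_k)}{Q_C(c)}\;|m_K^\alpha|\prod_k\nu_k(u_k).
$$

The first factor is at least $q^K$. Hence

$$
\mathbb E\,L(\mu_1,\dots,\mu_K)\le q^{-K}\,\tilde{\mathbb E}\,\ell(\alpha)\le8q^{-K}\sqrt{K\epsilon}+o(1).
$$

Apply Lemma 4 conditionally on each value of $W$, and average. Since $D(\mathbf C|W\,\|\,Q_C^n)\le n\partial$, the limit along the sequence gives $\theta_0\le8q^{-K}\sqrt{K\epsilon}$. This is false for sufficiently small $\epsilon$. ∎

*Proof of Theorem 1:* Lemma 5 shows that condition 2 implies condition 3. Condition 3 implies condition 1 by (1) and the achievability of $\mathcal M(\mathcal B)$.

If condition 1 holds, or more generally if no $\eta$ as in the theorem exists, then the hypotheses of Lemma 7 hold. Lemmas 12 and 3 then give a fractional contraction with $|\mathcal U_k|\le|\mathcal Y_k|$. This proves the remaining implication, the cardinality bound, and the exponential converse. ∎

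## V. Game Channels and Common Noise

### A. Embedding Games into BCs

Games have previously been embedded into multiple-access channels [23]. The following broadcast construction explains why parallel repetition enters Theorem 1.

Let $\mathcal G$ be a $K$-player game with answer sets $\mathcal Z_k$ and questions uniform on a set $\mathcal V$ of tuples. Assume that each question tuple has a winning answer tuple. An input of the channel $\mathcal B_{\mathcal G}$ is a triple $(v,z,b)$, where $v\in\mathcal V$, the answers $z$ win on $v$, and $b\in\{0,1\}^K$.

Receiver $k$ observes $(v_k,T_k)$. Here $T_k\in\{0,1\}^{\mathcal Z_k}$ is a uniformly random table subject to $T_k(z_k)=b_k$, and the tables are drawn independently. Thus $\mathcal B_{\mathcal G}$ has independent noises.

**Theorem 3.** If $\operatorname{val}(\mathcal G)=1$, then $\mathcal C(\mathcal B_{\mathcal G})=\mathcal O(\mathcal B_{\mathcal G})$. If $\operatorname{val}(\mathcal G)<1$, then $R^*(\mathbf 1)<\Gamma(\mathbf 1)$. In either case, for every $n$,

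$$
\operatorname{val}(\mathcal G^n)\le e^{-n(\Gamma(\mathbf 1)-R^*(\mathbf 1))}.\tag{15}
$$

Consequently, deciding whether $R^*(\mathbf 1)=\Gamma(\mathbf 1)$ is NP-hard, even for two receivers with independent noises.

*Proof:* Let $V$ be the question part of the input. For every input law and every $\mathcal A$,

$$
I(X;Y_{\mathcal A})\le H(V_{\mathcal A})+|\mathcal A|\ln2,
$$

with equality when the bits are uniform and independent of everything else. Thus $\Gamma(\mathbf 1)=\ln|\mathcal V|+K\ln2$. Under the corresponding $Q$, the question tuple and the $K$ tables are uniform and independent.

Given a perfect strategy, let the transmitter use its answers. Receiver $k$ then computes $z_k$ from $v_k$ and reads $b_k$. The resulting det-BC achieves all the bounds above, which proves the first claim.

Now suppose there is a contraction for $w=\mathbf 1$. For each question $v_k$, fix a label $u_k$ for which $\tau_k(u_k|v_k,\cdot)$ is not identically zero. For $v\in\mathcal V$, the resulting tuple $u$ has positive probability, and its posterior gives positive probability to $v$. Hence $x(u)=(v,z,b)$ for some winning $z$.

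By (2), the support of $\tau_k(u_k|v_k,\cdot)$ is exactly $\{t:t(z_k)=b_k\}$. So $z_k$ is determined by $v_k$, and the game has a perfect strategy. Theorem 1 now gives the second claim.

For (15), take an optimal strategy for $\mathcal G^n$. Restrict the inputs over $n$ uses to the question sequences on which it wins, together with its answers. Each receiver recovers its own questions and bits. This is a det-BC with $\operatorname{val}(\mathcal G^n)|\mathcal V|^n2^{nK}$ distinct output tuples, and its sum capacity is the logarithm of that number.

Finally, consider the two-player game that checks a three-coloring of a graph. The players receive equal or adjacent vertices and must return equal or different colors, respectively. It has value one exactly when the graph is three-colorable, and its channel has polynomial size. ∎

By (15), Theorem 1 implies Theorem 2 for uniformly distributed questions.

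**Example 3 (A Gap That Needs Three Receivers).** In the GHZ game, $v\in\{0,1\}^3$ has even weight, and the binary answers must satisfy $z_1\oplus z_2\oplus z_3=v_1\vee v_2\vee v_3$. Adding the four constraints modulo two shows that no perfect strategy exists. The sum capacity of $\mathcal B_{\mathcal G}$ is therefore below $\Gamma(\mathbf 1)=5\ln2$.

Any two players together know all three questions and can always win. Merging any two receivers thus raises the sum capacity to $5\ln2$. No converse that merges the receivers into two groups can detect this gap.

### B. The Role of Common Noise

**Example 4.** Let $K=2$, with input $(z,b_1,b_2)\in\{0,1\}^3$. Receiver $k$ sees $(\tilde Z,T_k)$. The two-entry tables are drawn as above with $T_k(z)=b_k$. Both receivers see the same output $\tilde Z$ of a binary symmetric channel with input $z$ and crossover probability $e\in(0,1/2)$.

Here $\Gamma(\mathbf 1)=3\ln2-H_{\rm b}(e)$, where $H_{\rm b}$ is the binary entropy function, and $(\tilde Z,T_1,T_2)$ is uniform under $Q$. The bound is achievable: both receivers decode a codeword sent through $z$ and then read their bits.

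However, no fractional contraction exists. By (2), each label $u_k$ of positive probability would determine $z$ and be possible under both values of $\tilde Z$. Every pair of such labels would then have positive probability. This forces $z$ to be constant, contradicting the uniformity of $\tilde Z$. Theorem 1 therefore fails without an assumption such as Definition 1.

## VI. Conclusion

For finite BCs with private messages and no common noise, one channel use decides whether the nested cut-set bound can be reached for given positive weights. It can be reached exactly when the optimal output hypergraph has a fractional contraction onto the inputs. This extends the contraction viewpoint of [4] to stochastic channels with any number of receivers. Among channels with independent noises, it identifies those whose capacity region is given by the Marton–Pinsker formula.

Two questions remain. Theorem 1 decides whether a face of the bound is touched, but not which part of it is achievable when the face contains more than one point. Also, channels with common noise require a broader notion of contraction, as Example 4 shows. We do not know whether allowing shared layers suffices for every number of receivers.
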